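# Hard Shape Constraints on an Interval at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel problem with shape constraints imposed at every point of an interval has infinitely many variables and constraints. Known error bounds for its finite tightenings decay as a power of their size. We reduce this cost exponentially for kernels generated by time-invariant linear systems, which include half-integer Matérn kernels, splines and linear-quadratic control kernels. An adaptive covering algorithm returns an exactly feasible function, certified to be $\varepsilon$-optimal, after solving $\mathrm{polylog}(1/\varepsilon)$ convex programs of size $\mathrm{polylog}(1/\varepsilon)$. For quadratic losses its bit complexity is also polylogarithmic. The only constraint qualification is strict feasibility. The affine constraints may have any orders, may be dependent, and may switch infinitely often between being active and inactive.

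**Keywords:** reproducing kernel Hilbert space, shape-constrained optimization, state constraints, chattering, adaptive covering

## 1. Introduction

Monotonicity of a regression function, a safety distance between vehicles and obstacle avoidance all require an inequality to hold at every point of a set. Aubin-Frankowski and Szabó (2022) enforce such requirements in a reproducing kernel Hilbert space (RKHS) through finitely many second-order cone (SOC) constraints. Their error bound is proportional to a covering radius. With $M$ balls on an interval, it is of order $M^{-1}$ for smooth kernels and $M^{-1/2}$ for the Laplacian kernel. They also introduce the adaptive *soap bubble* algorithm and prove its convergence, without a rate. We ask how much adaptivity can gain.

On an interval, this is also a question about state-constrained linear-quadratic control (Aubin-Frankowski, 2021). The usual analyses assume independence of the active constraints and often finitely many junctions (Hartl et al., 1995; Bonnans and Hermant, 2009). Both assumptions fail in simple examples. One third-order constraint can be touched infinitely often (Robbins, 1980), and two vehicles at minimum speed and minimum distance have three active constraints for two controls.

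Euler discretization has an algebraic rate under an independence condition (Dontchev and Hager, 2001). Caponigro et al. (2018) obtain algebraic rates for regularizations of chattering controls. Kernel sum-of-squares rates are algebraic at each fixed smoothness (Muzellec et al., 2022). The multiple-arc method of Trélat and Mortari (2026) converges geometrically, but it uses a prescribed sequence of arcs and leaves simultaneously active constraints open. We know of no polylogarithmic bound free of assumptions on the contact set.

Our **contributions** are as follows.

1. We prove that near-optimal primal-dual pairs switch significantly between active and inactive constraints only polylogarithmically often.
2. We derive a finite representer theorem, with SOC constraints, on any covering that resolves these switches.
3. We construct such coverings adaptively, and so solve the problem at polylogarithmic cost.

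| Result | Content |
|---|---|
| Theorem 2 | number of significant switches |
| Proposition 3, Corollary 4 | effect of refining a window |
| Theorem 5 | finite representer theorem |
| **Theorem 6, Corollary 7** | **polylogarithmic complexity** |
| Proposition 8 | power lower bound for point expansions |

**Structure of the paper.** Section 2 states the problem. Section 3 studies the constraints along one primal-dual pair, and Section 4 considers all near-optimal pairs together. The algorithm is in Section 5 and conclusions are in Section 6. The Appendix contains the proofs.

**Notation.** For an interval $J$, $|J|$ is its length and $\lambda J$ is the concentric open interval of length $\lambda|J|$. We write $\partial=d/dt$ and identify densities with measures. Positive constants $c,C$ may depend on the instance and change between lines. They never depend on the accuracy.

## 2. Problem Formulation

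**RKHS.** Nodes $0=\tau_0<\dots<\tau_N=T$ divide $[0,T]$ into closed *pieces*. Fix matrices $\mathbf A,\mathbf B,\mathbf Q$, with $\mathbf B$ injective and $\mathbf Q\succeq0$. Let $\mathcal F_K$ consist of the $f\in H^1([0,T],\mathbb R^n)$ such that $f'=\mathbf Af+\mathbf Bu$ for some $u\in L^2$, possibly subject to homogeneous linear conditions on the node values. Set

$$\|f\|_K^2=\int_0^T\big(|u|^2+f^\top\mathbf Qf\big)\,dt+\mathsf R\big(f(\tau_0),\dots,f(\tau_N)\big),$$

where $\mathsf R$ is a nonnegative quadratic form that makes this a norm. By compactness of $H^1\subset L^2$, the norm is equivalent to the $H^1$ norm. Thus $\mathcal F_K$ is an RKHS with a continuous matrix-valued kernel $K$.

Let $\mathsf E$ be a linear map of the node values and $\Psi$ a finite convex loss. Our **problem of interest** is

$$\bar v=\min_{f\in\mathcal F_K}\ \mathcal L(f):=\Psi(\mathsf Ef)+\tfrac12\|f\|_K^2
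\quad\text{s.t.}\quad y_i:=c_i^\top f-\beta_i\ge0\ \text{ on }\mathcal K_i,\quad 1\le i\le I.\tag{P}$$

Each $\mathcal K_i$ is a piece; a constraint on a longer interval is split at the nodes. Each $\beta_i$ solves a homogeneous linear differential equation with constant coefficients. We assume that some $f$ satisfies all the inequalities strictly.

By the *system* we mean $\mathbf A,\mathbf B,\mathbf Q$, the $c_i$ and the equations for the $\beta_i$. Adding nodes if necessary, we assume that every piece has length at most a system constant $\lambda_0\le1$, fixed in Section A.1.

**Examples.**

- *Shape-constrained regression.* The Matérn kernel of smoothness $n-\frac12$ corresponds to the state $(g,\dots,g^{(n-1)})$ with $(\partial+\lambda)^ng$ proportional to $u$. Any affine inequalities on these derivatives can be combined.
- *Splines and biases.* A bias is a constant state. Unpenalized biases or polynomials determined by a least-squares loss are covered by moving its quadratic part into $\mathsf R$. Interpolation conditions become homogeneous after subtracting the minimum-norm interpolant.
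- *Trajectories.* The catenary and cavern problems of Aubin-Frankowski and Szabó (2022) have the form (P). So does their convoy problem with a differentiable half-integer Matérn kernel.

## 3. Constraints

For a vector $a$ and measures $\mu_i$ on $\mathcal K_i$, put

$$f=\mathsf E^*a+\sum_i\int K(\cdot,t)c_i\,d\mu_i(t).\tag{1}$$

We call $(a,\mu)$ a *pair* if all $\mu_i\ge0$ and all $y_i\ge0$. With $\Psi^*$ the convex conjugate, its duality gap is

$$\begin{aligned}\mathrm{gap}&=\Psi(\mathsf Ef)+\Psi^*(-a)+\|f\|_K^2-\sum_i\int\beta_i\,d\mu_i\\
&=\big[\Psi(\mathsf Ef)+\Psi^*(-a)+a^\top\mathsf Ef\big]+\sum_i\int y_i\,d\mu_i.\end{aligned}\tag{2}$$

The first line is convex in $(a,\mu)$, and the bracket is nonnegative. A *$G$-pair* has gap at most $G$, where always $0<G\le1$. A pair is *smooth* if each $\mu_i$ has a $C^\infty$ density on $\mathcal K_i$.

Write $z=(y,\mu)$, and let $j\mapsto j^*$ exchange the components $y_i$ and $\mu_i$.

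**Lemma 1 (Pairs).**

1. A pair of gap zero exists. Every $G$-pair satisfies $\mathcal L(f)\le\bar v+G$ and $\|f\|_K+\sum_i\mu_i(\mathcal K_i)\le C$.
2. Any two pairs satisfy $\sum_i\int\tilde y_i\,d\mu_i\le\mathrm{gap}+\widetilde{\mathrm{gap}}$.
3. Let $\sigma_j>0$ be smooth functions with $\sum_j\int\sigma_j\,dz_{j^*}<G$ for every $G$-pair. Then some smooth $G$-pair satisfies $z\ge\sigma/3$.
4. Every $G$-pair is a limit of smooth $G$-pairs, uniformly in $y$ and weakly in $\mu$.

A *window* is an open interval contained in a piece. The *overlap* of a pair on a window $W$ is

$$\mathcal E(W)=\max_j\frac{z_j(W)\,z_{j^*}(W)}{|W|},$$

where $j$ ranges over the components on that piece. A large overlap means that one constraint has both substantial slack and substantial multiplier mass in $W$. The $H^1$ bound on $y$ gives, for every $G$-pair,

$$\mathcal E(W)\le G+C|W|^{1/2}.\tag{3}$$

**Theorem 2 (Few significant switches).** There are an integer $\gamma\ge1$, depending only on the system, and a constant $C_0$ with the following property. For every $G$-pair, a family of disjoint windows with $\mathcal E(W)>C_0G$ has at most $C_0\log^\gamma(2/G)$ members.

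*Proof idea.* Suppose finitely many state functions nearly return to their initial values over an interval. The pair can then be repeated periodically with a small error. Positivity of the kernel makes the correlation of $y$ and $\mu$ almost positive definite. This correlation is therefore controlled by its value at zero, which is at most $G$. A combinatorial argument divides any curve into few such intervals.

Let $W^\circ$ be the set of points of $W$ at distance at least $|W|/10$ from its ends.

**Proposition 3 (Small translations).** For a smooth pair, a window $W$ and $|s|\le|W|/400$,

$$\int_{W^\circ}\langle y(t+s),\mu(t)\rangle\,dt\le2\int_W\langle y,\mu\rangle\,dt+C\sqrt{|s|/|W|}\;\mathcal E(W).$$

**Remark.** The estimates are uniform in the relative sizes of the components of $z$, which is what replaces independence of the constraints. The proofs borrow the Fourier mechanism of compensated compactness (Murat, 1978), shift-and-cut state functions (Rapisarda and Willems, 1997), and the choice of a basis by maximal determinant (Knuth, 1985).

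## 4. Objective Function

Near-optimality limits the mass that any pair can place in a window. Define

$$Z_j^G(W)=\sup_{G\text{-pairs}}z_j(W),\qquad
\bar{\mathcal E}_G(W)=\max_j\frac{Z_j^G(W)Z_{j^*}^G(W)}{|W|}.$$

By Lemma 1, these suprema are finite and positive, and may be taken over smooth pairs.

**Corollary 4 (All near-optimal pairs).**

1. If $V\subset W^\circ$ is a window, then $\bar{\mathcal E}_G(V)\le CG+C\sqrt{|V|/|W|}\,\bar{\mathcal E}_G(W)$.
2. For some $C_1$, at most $C_0\log^\gamma(2/G)$ disjoint windows satisfy $\bar{\mathcal E}_G(W)>C_1G\log^{2\gamma}(2/G)$.

From now on $\varepsilon=2^{-L}$ with $L$ a sufficiently large integer, $\Lambda=L^{2\gamma+5}$, and $H$ is the largest power of two not exceeding $L^{-6\gamma-22}$.

A *covering* is a partition of the pieces into intervals, called *bubbles*, such that $5J$ is a window whenever $|J|>\varepsilon^8$. It is *$G$-resolved* if $\bar{\mathcal E}_G(3J)\le\Lambda G$ for all such $J$.

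Each covering determines a graded mesh, as in the $hp$ method (Gui and Babuška, 1986). For $|J|>\varepsilon^8$, let $d_J(t)$ be the distance to the ends of $J$. Put $\ell_k=2^{-k}|J|/40$, and let $k_J$ be the least $k\ge0$ with $12\ell_k\le\varepsilon^8$.

- The *middle zone* is $\{d_J\ge12\ell_0\}$. The two *zones of level $k$* are the components of $\{6\ell_k\le d_J\le12\ell_k\}$.
- The middle zone and each zone of level $0\le k<k_J$ are divided into $H^{-3}$ equal cells.
- The components of $\{d_J\le12\ell_{k_J}\}$, and the bubbles of length at most $\varepsilon^8$, are *end cells*.

Let $t_\Omega$ be the midpoint of a cell $\Omega$. For a bubble $J$ and a component $j_0$ on its piece, the program $\mathcal P(J,j_0)$ uses (1) with each $\mu_i$ polynomial of degree at most $L$ on each cell. It maximizes $\theta$ subject to

$$\begin{aligned}
\mathrm{gap}&\le L^2G,\\
z_j(t_\Omega)-|\Omega|^{1/2}\|z_j'\|_{L^2(\Omega)}&\ge0&&\text{for all }j,\Omega,\\
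z_{j_0}(t_\Omega)-|\Omega|^{1/2}\|z_{j_0}'\|_{L^2(\Omega)}&\ge\theta&&\text{if }\Omega\text{ meets }3J.
\end{aligned}\tag{4}$$

This is a finite convex program, and an SOC program for quadratic or piecewise linear losses. By Cauchy–Schwarz, each feasible point is a pair with $z_{j_0}\ge\theta$ on $3J$.

**Theorem 5 (Finite representer theorem).** Let $\varepsilon^2\le G\le L^{-2}$, and take a $G$-resolved covering with at most $L^{\gamma+4}$ bubbles. If $|J|>\varepsilon^4$, then $\mathcal P(J,j_0)$ has a feasible point with

$$\theta=\frac{G}{12\,Z^G_{j_0^*}(5J)}.$$

Its gap is at most $L^2G/2$, and its other inequalities hold with margin $\varepsilon^3/4$.

**Remark.** The reciprocal relation between attainable buffers and masses is analogous to the primal-dual geometry of level sets in Freund (2003).

## 5. Adaptive Covering Algorithm

We retain the solve-and-burst principle of the soap bubble algorithm, with a new bursting test.

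**Algorithm.** Start from a Whitney covering with $O(L)$ bubbles, graded toward the nodes down to length $\varepsilon^8$. For $r=0,\dots,L$, set $G=2^{-r}L^{-2}$ and do the following.

1. For every bubble with $|J|>\varepsilon^4$ and every component $j$, solve $\mathcal P(J,j)$. Denote its value by $\theta_j(J)$.
2. If $r=L$, return any pair just found.
3. Otherwise, burst $J$ into $L$ equal bubbles whenever, for some $j$,
$$|J|\,\theta_j(J)\,\theta_{j^*}(J)<3L^4G/\Lambda.\tag{5}$$

**Theorem 6 (Polylogarithmic complexity).** For every instance of (P) and all sufficiently small $\varepsilon=2^{-L}$, the algorithm returns a pair of gap at most $\varepsilon$. Its function $f$ satisfies every constraint at every point, and

$$\mathcal L(f)-\varepsilon\le\bar v\le\mathcal L(f),\qquad\|f-\bar f\|_K^2\le2\varepsilon,$$

where $\bar f$ solves (P). The number of programs, and the numbers of variables and constraints in each, are at most $L^{20\gamma+80}$.

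**Corollary 7 (Bit complexity).** Fix an instance with convex quadratic loss whose defining constants are polynomial-time computable, for example algebraic. A pair of gap at most $\varepsilon$ can be computed in $\mathrm{polylog}(1/\varepsilon)$ bit operations.

The integrals in (1) cannot be replaced by few point evaluations.

**Proposition 8 (Point expansions).** Minimize $\frac12\|f\|_K^2$ subject to $f\ge1$ on $[0,1]$, with $K(s,t)=e^{-|s-t|}$. Every feasible combination of $M$ kernel sections, wherever they are placed, has objective at least $\bar v+c(M+1)^{-2}$.

**Remarks.**

- In this example, the ball tightenings of Aubin-Frankowski and Szabó (2022) need at least order $\varepsilon^{-1/2}$ balls, even with optimal adaptation.
- The loss, the nodes and the feasibility margin affect only the threshold for $\varepsilon$. The exponent depends only on the system.

## 6. Conclusions

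For kernels generated by time-invariant linear systems, hard affine constraints on an interval can be imposed at a cost polynomial in the number of correct digits. Neither chattering nor dependence among the constraints prevents this.

The exponent given by our proof is very large, and we make no claim of practical efficiency. The result does not cover multivariate inputs or matrix inequalities of size greater than one.

## Appendix A. Proofs

### A.1 Auxiliary Lemmas

Fix a piece carrying $m$ constraints, and let $\mathbf C$ have the corresponding rows $c_i^\top$. A *variation* is a continuous $\zeta=(\zeta_y,\zeta_\mu)$, compactly supported inside the piece, such that

$$f_\zeta=\int K(\cdot,t)\mathbf C^\top\zeta_\mu(t)\,dt$$

vanishes outside the open piece and $\mathbf Cf_\zeta=\zeta_y$. Adding a variation to $z$ preserves (1) and the bracket in (2). Moreover, $\int\langle\zeta_y,\zeta_\mu\rangle=\|f_\zeta\|_K^2\ge0$.

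**Lemma 9 (Differential relations).** There are a nonzero polynomial $q$ with $q(0)=0$, and a $2m\times m$ polynomial matrix $\Gamma$ of rank $m$, such that:

(a) if a polynomial row $R$ satisfies $R\Gamma=0$, then $q(\partial)R(\partial)z=0$ for every smooth pair;

(b) $\Gamma(\partial)v$ is a variation for every smooth $v$ compactly supported inside the piece;

(c) for real $\omega$, every $\zeta\in\operatorname{range}\Gamma(\mathrm i\omega)$ has Hermitian product $\langle\zeta_y,\zeta_\mu\rangle\ge0$.

*Proof.* On the piece, (1) satisfies

$$f'=\mathbf Af+\mathbf B\mathbf B^\top p,\qquad p'=\mathbf Qf-\mathbf A^\top p-\mathbf C^\top\mu\tag{6}$$

for some $p$. Indeed, take any solution $p$ of the second equation and test (1) against trajectories supported in the piece. Then $u-\mathbf B^\top p$ is orthogonal to all $\tilde u$ with $\int e^{-t\mathbf A}\mathbf B\tilde u\,dt=0$. It thus equals $\mathbf B^\top e^{-t\mathbf A^\top}p_0$, which can be absorbed into $p$. In particular, $y$ is smooth when $\mu$ is.

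Let $\mathcal H$ be the matrix of (6), and put

$$\pi(s)=\det(s-\mathcal H),\qquad F(s)=(\mathbf C,0)\operatorname{adj}(s-\mathcal H)\binom{0}{-\mathbf C^\top},\qquad\Gamma=\binom{F}{\pi\,\mathrm{Id}}.$$

Then $\pi(\partial)(y+\beta)=F(\partial)\mu$. If $R=(R_y,R_\mu)$ annihilates $\Gamma$, then $\pi R=R_y(\pi\,\mathrm{Id},-F)$. This proves (a) with $q=s\pi q_0$, where $q_0(\partial)\beta=0$.

For (b), the function $\operatorname{adj}(\partial-\mathcal H)(0;-\mathbf C^\top v)$ is a compactly supported solution of (6) with $\mu=\pi(\partial)v$. Integration by parts identifies its first component with $f_\zeta$. For (c), the same formula at frequency $\omega$ gives $\langle\zeta_y,\zeta_\mu\rangle=|\mathbf B^\top p|^2+f^*\mathbf Qf$. ∎

A *basis* is a set $S$ of $m$ rows with $\det\Gamma_S\not\equiv0$. Set

$$P_S=q\det\Gamma_S,\qquad A_S=q\,\Gamma\operatorname{adj}\Gamma_S,\qquad d_S=\deg P_S,\qquad d=\max_Sd_S.$$

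Choose $\lambda_0$ so that all zeros of the $P_S$ have modulus at most $1/(2\lambda_0)$. By (a),

$$P_S(\partial)z=A_S(\partial)z_S.\tag{7}$$

Given weights $w_j>0$ and $0<h\le1$, call $S$ *adapted* if it maximizes $h^{-d_S}/\prod_{l\in S}w_l$. By Cramer's rule, each nonzero entry $(A_S)_{jl}$ equals $\pm P_{(S\setminus\{l\})\cup\{j\}}$. An adapted basis therefore satisfies

$$h^{-\deg(A_S)_{jl}}\,w_l\le h^{-d_S}w_j.\tag{8}$$

Write row $j$ of (7) as $\sum_{k=0}^dR_kz^{(k)}=0$. Its *state functions* are

$$\xi_{S,j,r}=\sum_{k\ge r}R_kz^{(k-r)},\qquad1\le r\le d.$$

**Lemma 10 (Size of the states).** Suppose a smooth pair has $z_j(V)\le w_j$ for all $j$, on an interval $V$ of length $h$. For an adapted $S$,

$$\sup_V|\xi_{S,j,r}|\le Ch^{r-1-d_S}w_j.$$

Also, all state functions of smooth $1$-pairs are bounded by a common constant.

*Proof.* We have $\xi_r'=\xi_{r-1}-R_{r-1}z$, with $\xi_0=0$ and $\xi_d=R_dz$. Suppose $\int_V|R_kz|\le\rho h^k$ for all $k$, and rescale to $h=\rho=1$. Then $\xi_d,\dots,\xi_1$ differ by $O(1)$ from a polynomial of degree less than $d$ and its successive derivatives. Since $\|\xi_d\|_{L^1}\le1$, that polynomial is bounded. Undoing the scaling gives $|\xi_r|\le C\rho h^{r-1}$.

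By (8), we may take $\rho=Ch^{-d_S}w_j$. For the last claim, use the whole piece and Lemma 1. ∎

Fix an even smooth $\vartheta$, equal to $1$ on $[-1,1]$, zero outside $[-2,2]$, and nonincreasing on $\mathbb R_+$.

**Lemma 11 (Frequency bands).** Let $R$ be a rational function of degree $-k$ with no pole in $|\omega|\ge1/\lambda_0$. Let $h_1<h_2\le\lambda_0$ have ratio a power of two. The inverse Fourier transform of $(\vartheta(h_1\omega)-\vartheta(h_2\omega))R(\omega)$ is bounded in modulus by

$$C_R\sum_{h=h_1,2h_1,\dots,h_2}\alpha_h\,h^{k-1}(1+|t|/h)^{-2}.$$

Here $\alpha_h=1$ if $k\notin\{0,1\}$, and $\alpha_h=h+\mathbf 1_{h\in\{h_1,h_2\}}$ otherwise.

*Proof.* Split into dyadic bands and integrate by parts twice. This gives the bound with $\alpha_h=1$.

For $k\in\{0,1\}$, subtract the leading monomial of $R$. The remainder gains a factor $h$. For $k=0$, the monomial gives a difference of two dilates of $\check\vartheta$. For $k=1$, it gives a multiple of $\int_{t/h_2}^{t/h_1}\check\vartheta$, which is $O((1+|t|/h_2)^{-2})$. ∎

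Let $X$ collect all state functions and all $y_i$. Write $\Delta g=g(b)-g(a)$. Call $[a,b]$ a *$(\delta,\varsigma)$-loop* if every coordinate of $X$ satisfies

$$|\Delta X_l|\le\delta\max\Big(\sup_{[a,b]}|X_l|,\ \varsigma\Big).$$

**Lemma 12 (Loops have small overlap).** There is a system constant $\delta\in(0,1)$ such that, for a smooth $G$-pair, every window inside a $(\delta,G^{2d+1})$-loop satisfies $\mathcal E(W)\le CG$.

*Proof.* By (3), assume $\lambda=b-a\ge2G^2$. Extend $z|_{[a,b)}$ periodically and put

$$\Phi(s)=\int_a^b\langle y(t+s),\mu(t)\rangle\,dt.$$

Then $\Phi(0)\le G$. For any two arcs $U,V$ of length $h\le\lambda$, positivity and integration in $s$ give

$$y_i(U)\,\mu_i(V)\le2h\sup\Phi.\tag{9}$$

It suffices to prove $\sup\Phi\le CG$.

*Step 1: choice of bases.* Use the scales $h=\lambda,\lambda/2,\dots,h_*$, where $G^2\le h_*<2G^2$. Set

$$w_j(h)=Gh+\sup_{|U|=h}z_j(U),\qquad E=\max_{j,h}\frac{w_j(h)w_{j^*}(h)}h.$$

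We have $w_j(h)\le w_j(2h)\le2w_j(h)$, and (9) gives $E\le2\sup\Phi+CG$.

Call $S$ *usable* at $h$ if, for all $j,r$,

$$|\Delta\xi_{S,j,r}|\,h^k\le C_2\delta\,w_j(h),\qquad k=d_S+1-r.\tag{10}$$

For a suitable system constant $C_2$, an adapted basis is usable. This follows from Lemma 10, the loop condition and $G^{2d+1}h^k\le Gh$.

Since $k$ is an integer, $h^k/w_j(h)$ is monotone along the scales. Hence each basis is usable on a set of consecutive scales. We can therefore partition $h_*,\dots,\lambda/2$ into runs, no more numerous than the bases, with one usable basis per run.

To a run $h_1,\dots,h_2/2$ attach the nonnegative multiplier $\vartheta(h_1\omega)-\vartheta(h_2\omega)$. Inequality (10) also holds at $h_2$ after enlarging $C_2$. On $2\pi\mathbb Z/\lambda$, these multipliers and $\mathbf 1_{\omega=0}$ sum to $\vartheta(h_*\omega)$.

*Step 2: positivity.* Let $\hat z(\omega)=\int_a^bz(t)e^{-\mathrm i\omega(t-a)}dt$. On the band of a run with basis $S$, integrating (7) by parts gives $\hat z-e\in\operatorname{range}\Gamma(\mathrm i\omega)$, where

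$$e_j(\omega)=-\sum_r\Delta\xi_{S,j,r}\,\frac{(\mathrm i\omega)^{r-1}}{P_S(\mathrm i\omega)}.$$

By Lemma 9(c), $\langle\hat y,\hat\mu\rangle$ is a nonnegative number plus

$$\langle e_y,\hat\mu\rangle+\langle\hat y,e_\mu\rangle-\langle e_y,e_\mu\rangle.\tag{11}$$

Also $\langle\hat y(0),\hat\mu(0)\rangle\ge0$. Thus

$$\Phi_*(s)=\lambda^{-1}\sum_\omega\vartheta(h_*\omega)\langle\hat y,\hat\mu\rangle e^{\mathrm i\omega s}$$

is a function with nonnegative Fourier coefficients, plus the contributions of (11).

*Step 3: the errors.* Uniformly in $s$,

$$\int_{\mathbb R}(1+|t|/h)^{-2}z_j(t+s)\,dt\le Cw_j(h).\tag{12}$$

By Poisson summation and Lemma 11, each term linear in $e$ contributes at most

$$CE\sum_h\alpha_h\frac{|\Delta\xi_{S,j,r}|\,h^k}{w_j(h)}\le C\delta E.$$

Indeed, every ratio is at most $C_2\delta$. The ratios grow geometrically if $k\ge2$ and decay geometrically if $k\le-1$. In the other two cases, $\sum_h\alpha_h\le4$.

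A quadratic term contributes at most $C|\Delta\xi||\Delta\tilde\xi|\sum_h\alpha_hh^{k+\tilde k-1}$. By (10), each product $|\Delta\xi||\Delta\tilde\xi|h^{k+\tilde k-1}$ is at most $C\delta^2E$. These products form a geometric sequence unless $k+\tilde k=1$, and in that case $\sum_h\alpha_h\le4$.

A function with nonnegative Fourier coefficients has its largest modulus at zero. Consequently

$$\sup\Phi_*\le\Phi_*(0)+C\delta E.$$

*Step 4: the remaining frequencies.* The periodic function $y_i$ is $\frac12$-Hölder apart from one jump of size $|\Delta y_i|$. Applying $\vartheta(h_*\omega)$ changes it by at most

$$C\sqrt{h_*}+C|\Delta y_i|\big(1+\operatorname{dist}(t,a+\lambda\mathbb Z)/h_*\big)^{-2}.$$

The loop condition gives $|\Delta y_i|\le\delta(w_i(h_*)/h_*+CG)$. Hence $\|\Phi-\Phi_*\|_\infty\le CG+C\delta E$ by (12).

We have proved $\sup\Phi\le CG+C\delta E$, where the constant multiplying $\delta E$ depends only on the system. Since $E\le2\sup\Phi+CG$, a small $\delta$ completes the proof. ∎

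**Lemma 13 (Every curve consists of few loops).** Let $X$ be a continuous curve in $[-C,C]^D$ on a compact interval, and let $\delta,\varsigma\in(0,1)$. The interval is a union of $O(\log^\gamma(2/\varsigma))$ loops, where $\gamma$ depends only on $D,\delta$ and the implied constant only on $C,D,\delta$.

*Proof.* Put $\delta'=\delta/4$. For a bounded nonempty $U\subset\mathbb R^D$, define

$$s_l(U)=\sup_{x\in U}|x_l|,\qquad\operatorname{Box}(v,U)=\{x:|x_l-v_l|\le\delta's_l(U)\text{ for all }l\}.$$

Only the empty set has *rank* zero. A set $V$ has rank at most $k+1$ if every nonempty $U\subset V$ admits a $v$ for which $U\setminus\operatorname{Box}(v,U)$ has rank at most $k$.

Rank is monotone under inclusion. It is also subadditive, by induction on the sum of the ranks. Indeed, if $U\subset V_1\cup V_2$ meets $V_1$, take the point $v$ associated with $U\cap V_1$ and use $\operatorname{Box}(v,U\cap V_1)\subset\operatorname{Box}(v,U)$.

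We claim that rank is uniformly bounded. Call coordinate $l$ *pinned* on $V$ if some $c_l$ satisfies $|x_l-c_l|\le\delta'|x_l|$ throughout $V$. For $U\subset V$, choose $v_l=c_l$ in the pinned coordinates and $v_l=0$ in the others. A point of $U$ outside the box has $|x_l|>\delta's_l(U)$ in some unpinned coordinate. Slicing that coordinate into intervals of length $\delta'^2s_l(U)$ covers these points by at most $3D\delta'^{-2}$ sets, each with one more pinned coordinate. If all coordinates are pinned, no point remains. Induction and subadditivity give a bound $\gamma(D,\delta)$.

Now suppose $X(J)$ has rank at most $k$ for an interval $J$, and take the associated box. Let $J_1$ be the convex hull of the times at which $X$ visits this box. The set $J\setminus J_1$ consists of at most two intervals whose images have rank at most $k-1$.

If $J_1$ is nonempty, the increments across its closure are at most $2\delta's_l(X(J))$. So either this closure is a loop, or some $\max(s_l,\varsigma)$ has been halved. In the second case, repeat on $J_1$. There are $O(\log(2/\varsigma))$ repetitions. The number $T_k$ of loops needed thus satisfies $T_0=0$ and $T_k\le1+C\log(2/\varsigma)\,T_{k-1}$. ∎

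We next need a way to modify a pair locally. An *$h$-kernel* is a smooth function supported in $[-h,h]$ with

$$|\psi^{(k)}|\le C^{k+1}k!^2h^{-k-1}\qquad(k\ge0).$$

Fix a nonnegative $1$-kernel $g$ of integral one, and let $g_h(t)=g(t/h)/h$.

Put $\Pi=\prod_SP_S$ and $\mathcal N=\ker\Pi(-\partial)$. This space is translation invariant and contains the constants. Call a measure *balanced* if it annihilates $\mathcal N$. We use two facts, uniform for $h\le1$.

- **Primitives.** A balanced $h$-kernel equals $\Pi(\partial)\varphi$, where $h^{-\deg\Pi}\varphi$ is an $h$-kernel. To see this, convolve it with the causal fundamental solution, which is $O(|t|^{\deg\Pi-1})$. Balancedness makes the result vanish beyond $h$.
- **Moment matching.** For a measure $\sigma$ on $[-h,h]$, let $\mathsf M_h\sigma$ be the unique element of $g_h\mathcal N$ such that $\sigma-\mathsf M_h\sigma$ is balanced. After rescaling, the elements of $\mathcal N$ solve monic equations with bounded coefficients. They therefore satisfy $\sup_{[-h,h]}|\eta^{(k)}|\le C^{k+1}h^{-k}\|\eta\|_{L^2(g_h)}$. It follows that $\phi_h:=\mathsf M_h\delta_0$ is an $h$-kernel. If $\sigma$ is a difference of probability measures on $[-h_0,h_0]\subset[-h,h]$, then $\mathsf M_h\sigma$ is $h_0/h$ times an $h$-kernel.

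In the next lemma $H\le\frac12$ is an arbitrary power of two.

**Lemma 14 (Cutting).** Let $U,V$ be intervals of length $\ell$ such that $7U$ and $7V$ are disjoint windows in the piece. Let $z$ be a smooth pair, and choose positive weights with $z_j(7U)\le\ell w_j^U$ and $z_j(7V)\le\ell w_j^V$. Suppose that

$$\psi=\nu-\nu'+\kappa$$

is balanced, where $\nu,\nu'$ are probability measures on $[-H\ell,H\ell]$ and $\kappa/H$ is an $\ell$-kernel. Then there is a variation

$$\zeta=\chi\,(z*\psi)+e$$

with the following properties.

1. We have $0\le\chi\le1$, with $\chi=1$ between $U$ and $V$ and $\chi=0$ outside their convex hull.
2. The error $e$ vanishes outside $3U\cup3V$, and $|e_j|\le C\sqrt H\,w_j^U$ on $3U$.
3. If $\nu,\nu'$ are $H\ell$-kernels, then on $3U$,
$$|\zeta_j^{(k)}|\le C^{k+1}k!^2(H\ell)^{-k}H^{-1}w_j^U.\tag{13}$$

The corresponding bounds hold on $3V$.

*Proof.* Write $\sigma=\nu-\nu'$ and $h_0=H\ell$. With $h$ ranging over $\ell,\ell/2,\dots$,

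$$\begin{aligned}\psi={}&\sum_{h<h_0}\sigma*(\phi_h-\phi_{2h})+(\sigma*\phi_{h_0}-\mathsf M_{2h_0}\sigma)\\
&+\sum_{2h_0\le h<\ell}(\mathsf M_h\sigma-\mathsf M_{2h}\sigma)+(\mathsf M_\ell\sigma+\kappa).\end{aligned}$$

So $z*\psi$ is a uniformly convergent sum, with at most two terms per scale, of terms

$$\min(1,H\ell/h)\,\tilde z*\psi_h,\qquad\tilde z\in\{z,\ z*\sigma\},$$

where $\psi_h=\Pi(\partial)\varphi$ is a balanced $h$-kernel.

Say $U$ lies left of $V$. By the weak $(1,1)$ maximal inequality, at least half the points $a\in U$ satisfy

$$\int_{a-2h}^{a+2h}(z_j+z_j*\nu+z_j*\nu')\,dt\le Chw_j^U\qquad\text{for all }j\text{ and }h\le\ell.$$

Call these points good, and define good $b\in V$ similarly.

Fix good $a,b$ and one term. For a basis $S$, put

$$\eta^S=\tilde z_S*(\Pi/P_S)(\partial)\varphi,\qquad v=(q\operatorname{adj}\Gamma_S)(\partial)\eta^S.$$

Equation (7) gives $\tilde z*\psi_h=\Gamma(\partial)v$. The function $v$ is independent of $S$ by Lemma 9(a), because $(\Pi/P_S)\operatorname{adj}(\Gamma_S)\Gamma_S=(\Pi/q)\mathrm{Id}$ for every $S$.

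Near $a$, choose $S$ adapted to $(w^U,h)$ and multiply $\eta^S$ by $\int_{-\infty}^{t-a}g_h$. Near $b$, do the same with $(w^V,h)$ and a decreasing cutoff. This makes $v$ compactly supported, so applying $\Gamma(\partial)$ yields a variation.

For $|t-a|\le h$, goodness implies

$$|(\eta_l^S)^{(k)}(t)|\le C^{k+1}k!^2h^{d_S-k}w_l^U.$$

By (8), component $j$ of this variation differs from that of $\mathbf 1_{[a,b]}\,\tilde z*\psi_h$ by at most

$$Cw_j^U\mathbf 1_{|t-a|\le h}+Cw_j^V\mathbf 1_{|t-b|\le h}.$$

Average uniformly over the good $a,b$, and let $\chi$ be the average of $\mathbf 1_{[a,b]}$. Summing over scales gives, on $3U$,

$$|e_j|\le Cw_j^U\sum_{h\le\ell}\min(1,H\ell/h)\frac h\ell\le C\sqrt H\,w_j^U.$$

The sum converges uniformly, so its limit is a variation.

If $\nu,\nu'$ are $h_0$-kernels, combine the terms of the first sum into the single balanced $2h_0$-kernel $\sigma-\sigma*\phi_{h_0}$. Only scales $h\ge h_0$ remain. Then (13) follows from Leibniz's rule and (8) within distance $h$ of the cut, and from the mass bound on $7U$ elsewhere. ∎

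### A.2 Proofs of Our Results

#### A.2.1 Proof of Lemma 1

The objective is continuous and strongly convex, so (P) has a unique solution. Strict feasibility gives nonnegative measure multipliers, and hence a pair of gap zero.

For any pair and any $\tilde f\in\mathcal F_K$, Fenchel's inequality gives

$$\mathcal L(\tilde f)\ge\mathcal L(f)-\mathrm{gap}+\sum_i\int\tilde y_i\,d\mu_i.$$

Taking $\tilde f$ optimal bounds $\mathcal L(f)$ and $\|f\|_K$. Taking it strictly feasible bounds the mass of $\mu$. Taking it from another pair proves part 2.

For part 3, write $\sigma=(\sigma_y,\sigma_\mu)$. First minimize $\mathcal L(f)-\int\langle y,\sigma_\mu\rangle$ subject to $y\ge0$. The optimality conditions give a pair with $\mu\ge\sigma_\mu$ and gap $G'=\int\langle y,\sigma_\mu\rangle$. If $G'\ge G$, mixing this pair with a zero-gap pair, with weight $G/G'$, contradicts the hypothesis. Thus $G'<G$.

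Next minimize $\mathcal L(f)-G\theta$ subject to $y\ge\theta\sigma_y$ and $\theta\ge0$. This problem is coercive and strictly feasible. Its optimality conditions give a pair with $\int\langle\sigma_y,d\mu\rangle\ge G$ and gap $\theta G$. The hypothesis forces $\theta>1$. Mixing with weight $1/\theta$ gives a $G$-pair with $y\ge\sigma_y$.

Combine these two pairs and a zero-gap pair with weights $2/5,2/5,1/5$. Then approximate $\mu-\sigma_\mu/3$ weakly by smooth nonnegative densities, keeping $a$ fixed. Continuity of $K$ gives convergence of $f$ in norm, and hence of the gap. This proves part 3.

For part 4, first mix in small amounts of a zero-gap pair and of a strictly positive $G$-pair, which exists by part 3. Then approximate in the same way. ∎

#### A.2.2 Proof of Theorem 2

By Lemma 1(4), it suffices to treat smooth pairs, since masses of open sets are weakly lower semicontinuous. Lemmas 10 and 13 cover each piece by $O(\log^\gamma(2/G))$ loops with $\varsigma=G^{2d+1}$. By Lemma 12, every window with overlap above $C_0G$ contains an endpoint of one of these loops. ∎

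#### A.2.3 Proof of Proposition 3

Assume $s\ne0$. Let $\ell=|W|/100$, and let $U,V$ be the intervals at distances between $5\ell$ and $6\ell$ from the ends of $W$. Choose a power of two $H\in[|s|/\ell,2|s|/\ell)$.

Apply Lemma 14 with $\nu=\delta_{-s}$, $\nu'=\delta_0$, $\kappa=-\mathsf M_\ell(\nu-\nu')$ and weights $w_j>z_j(W)/\ell$. Since $|z_j*\kappa|\le CHw_j$ on the support of $\chi$, we obtain a variation supported in $W$ with

$$\zeta_j=\chi\,\big(z_j(\cdot+s)-z_j\big)+O(\sqrt H\,w_j).$$

Use $\int\langle\zeta_y,\zeta_\mu\rangle\ge0$ and let $w_j\downarrow z_j(W)/\ell$. This gives

$$\int\chi^2\,\langle y(\cdot+s)-y,\ \mu(\cdot+s)-\mu\rangle\,dt\ge-C\sqrt H\,\mathcal E(W).$$

Expanding proves the claim, because $z\ge0$ and $\chi=1$ on $W^\circ$. ∎

#### A.2.4 Proof of Corollary 4

Part 1 is immediate if $|V|>|W|/400$. Otherwise, integrate Proposition 3 over $|s|\le|V|$ to bound $\mathcal E(V)$ for every smooth $G$-pair. Averaging two pairs that nearly attain $Z_j^G(V)$ and $Z_{j^*}^G(V)$ shows that $\bar{\mathcal E}_G(V)\le4\sup\mathcal E(V)$.

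For part 2, let $k=\lfloor C_0\log^\gamma(2/G)\rfloor+1$. Suppose $k$ disjoint windows have $\bar{\mathcal E}_G>4k^2C_0G$. Choose two nearly extremal pairs for each window and average all $2k$ pairs. The result has overlap above $C_0G$ in all $k$ windows, contradicting Theorem 2. ∎

#### A.2.5 Proof of Theorem 5

Denote the given bubble by $J_0$.

*Step 1: a pair with slack.* For each bubble with $|J|>\varepsilon^8$, take the windows of length $40\ell_k$ at either end of $J$, for $0\le k\le k_J$. Call this family $\mathcal W$. It has $M\le CL^{\gamma+5}$ members, and each point belongs to at most $CL$ of them.

Associate each zone of level $k$ with the window of length $40\ell_k$ on its side. Associate the middle zone with $J$, and set $k=0$ there. Since $2W\subset2J\subset(3J)^\circ$, Corollary 4 gives

$$\bar{\mathcal E}_G(2W)\le C\Lambda G\qquad(W\in\mathcal W).$$

Define

$$w_j^W=\frac{40Z_j^G(2W)}{|W|},\qquad\sigma_j^W=\frac{G}{8IM\,Z_{j^*}^G(2W)}.$$

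Our parameters satisfy $\sqrt H\,M\Lambda\le C/L$. Therefore

$$\sqrt H\,w_j^W\le(C/L)\,\sigma_j^W.\tag{14}$$

Take smooth cutoffs $\mathbf 1_W\le b_W\le\mathbf 1_{2W}$ and $\mathbf 1_{4J_0}\le b_0\le\mathbf 1_{5J_0}$. With $\theta$ as in the statement, put

$$\sigma_j=\varepsilon^3+\sum_W\sigma_j^Wb_W+3\theta\,\mathbf 1_{j=j_0}b_0.$$

Every $G$-pair satisfies $\sum_j\int\sigma_j\,dz_{j^*}\le C\varepsilon^3+G/4+G/4<G$. Lemma 1 thus supplies a smooth $G$-pair with $z\ge\sigma/3$.

*Step 2: smoothing at the mesh scale.* In each bubble under consideration, set

$$\nu_k=g_{H\ell_k},\qquad\rho_k=\nu_k+\mathsf M_{\ell_k}(\delta_0-\nu_k)\qquad(0\le k\le k_J),$$

and $\rho_{k_J+1}=\nu_{k_J+1}=\delta_0$. Apply Lemma 14 to $\rho_k-\rho_{k+1}$. Take $U,V$ at distances between $10\ell_k$ and $11\ell_k$ from the ends, with the weights of the two corresponding windows. Add all the resulting variations to $z$, obtaining $\tilde z$.

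The sum telescopes. In the middle zone, $\tilde z=z*\rho_0$. In a zone of level $k\le k_J$ with window $W$,

$$\tilde z_j=\chi\,(z_j*\nu_k)+(1-\chi)(z_j*\nu_{k+1})+O(\sqrt H\,w_j^W).\tag{15}$$

This also holds in the middle zone with $\chi=1$. Outside all these zones, $\tilde z=z$.

The convolutions in (15) use only points of $W$. By (14), on the zone,

$$\tilde z_j\ge\varepsilon^3/3+\sigma_j^W/4.\tag{16}$$

In particular, $\tilde z\ge\varepsilon^3/3$ everywhere. For $j=j_0$, these bounds increase by $\theta$ on every cell meeting $3J_0$. Indeed, a point of $3J_0$ is within distance $|J_0|$ of an end of its own bubble. The relevant cell lengths and smoothing radii are thus $O(H|J_0|+\varepsilon^8)$, so only points of $4J_0$ are used.

By (15) and Proposition 3, the integral of $\langle\tilde y,\tilde\mu\rangle$ over a zone is at most

$$C\int_W\langle y,\mu\rangle\,dt+C\sqrt H\,\Lambda G.$$

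The bracket in (2) is unchanged. Hence $\tilde z$ is a pair with gap at most $CLG+CM\sqrt H\Lambda G\le CLG$. This is less than one, so $\tilde\mu$ has bounded mass.

*Step 3: discretization.* A cell other than an end cell has length at most $16H^3\ell_k$. On it, $\tilde z$ satisfies (13) with $\ell=\ell_k$ and weights $w^W$. Thus

$$|\Omega|\sup_\Omega|\tilde z_j'|\le CHw_j^W\le\sigma_j^W/4.\tag{17}$$

Replace $\tilde\mu$ there by its Taylor polynomial of degree $L$. Since $w_j^W\le C\varepsilon^{-8}$, both the error and $|\Omega|$ times its derivative are at most

$$(CLH^2)^LH^{-1}\varepsilon^{-8}\le\varepsilon^4.$$

On each end cell, replace $\tilde\mu$ by its mean. A function of unit norm oscillates by $O(\varepsilon^4)$ on such a cell.

Together, these replacements change $f$ by $O(\varepsilon^4)$ in norm, and the gap by $O(\varepsilon^4)$. On end cells the derivative terms in (4) are zero for $\mu$ and $O(\varepsilon^4)$ for $y$. On the other cells, use (16) and (17). All cell inequalities hold with margin $\varepsilon^3/3-C\varepsilon^4\ge\varepsilon^3/4$, and the gap is at most $L^2G/2$. ∎

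#### A.2.6 Proof of Theorem 6

Throughout the algorithm, $\varepsilon^2\le G\le L^{-2}$. We show by induction that the covering is $G$-resolved and has at most $L^{\gamma+4}$ bubbles. Initially this holds because Lemma 1 gives $\bar{\mathcal E}_G\le C\le\Lambda L^{-2}$. Under the induction hypothesis, Theorem 5 gives

$$\theta_j(J)\ge c\,G/Z_{j^*}^G(5J).\tag{18}$$

*A tested bubble that is kept.* By Lemma 1(2),

$$\theta_j(J)\,Z_{j^*}^G(3J)\le2L^2G.$$

Since (5) fails for every $j$, this implies $\bar{\mathcal E}_G(3J)\le\frac49\Lambda G$.

*A bubble that bursts.* By Corollary 4(1), each child $J'$ satisfies

$$\bar{\mathcal E}_G(3J')\le CG+CL^{-1/2}\Lambda G\le\tfrac12\Lambda G.$$

Also $5J'\subset5J$.

*An untested bubble.* If $\varepsilon^8<|J|\le\varepsilon^4$, then (3) gives $\bar{\mathcal E}_G(3J)\le CG$.

As $\bar{\mathcal E}_{G/2}\le\bar{\mathcal E}_G$, the new covering is $G/2$-resolved.

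It remains to count bursts. For a bursting bubble, (5) and (18) yield

$$\bar{\mathcal E}_G(5J)\ge c\Lambda G/L^4=cL^{2\gamma+1}G.$$

This exceeds the threshold of Corollary 4(2). Sort the tested bubbles into $O(L)$ classes, with lengths within a factor two in each class. Each class splits into boundedly many families whose windows $5J$ are disjoint. So at most $CL^{\gamma+1}$ bubbles burst in a round. Over $L$ rounds, the number of bubbles stays below $CL^{\gamma+3}\le L^{\gamma+4}$, closing the induction.

There are $O(L^{\gamma+5})$ programs. Each has $O(L^{\gamma+5}H^{-3})$ cells and $O(L)$ variables and constraints per cell, which gives the stated size. In the last round, the gap is at most $L^2G=\varepsilon$. Lemma 1 and strong convexity give the two error bounds. ∎

#### A.2.7 Proof of Corollary 7

The preceding proof uses only feasible points satisfying (18). Since the value in Theorem 5 is at least $c\varepsilon^2$, it suffices to attain that value to additive accuracy $\varepsilon^4$.

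By (6), $K$ is an exponential polynomial on each of finitely many rectangles and triangles. Represent $\mu$ in the Legendre basis of each cell. The coefficients of the linear and quadratic forms in (4) are then integrals of polynomials against fixed exponential polynomials. Taylor expansion computes them in time polynomial in $L$ and in the number of digits required. Restrict $a$ to the affine space on which $\Psi^*(-a)$ is finite; it is quadratic there.

Add the constraint $\theta\ge0$, and strengthen each inequality in (4) by $\varepsilon^4$. Lemma 1 bounds $f$ and the mass of $\mu$, and (2) then bounds $a$. So the feasible set lies in a ball of radius $\varepsilon^{-C}$, on which the constraints are $\varepsilon^{-C'}$-Lipschitz. By Theorem 5, it contains a ball of radius $\varepsilon^{C''}$ around the point constructed there.

The ellipsoid method solves weak linear optimization over such a set, given weak separation, in time polynomial in the dimension, the logarithms of the radii and the number of digits (Grötschel et al., 1988, Chapter 4). The strengthening makes its output exactly feasible for (4). ∎

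#### A.2.8 Proof of Proposition 8

Here $2\|f\|_K^2=f(0)^2+f(1)^2+\int_0^1(f'^2+f^2)$. For feasible $f$, the function $e=f-1$ satisfies $\langle1,e\rangle_K\ge0$. Thus $\bar f=1$, and the excess objective is at least $\frac12\|e\|_K^2$.

The $M$ centers divide $[0,1]$ into at most $M+1$ intervals, on each of which $e''-e=1$. Testing on such an interval $[a,b]$ against $(t-a)(b-t)$ gives $\|e\|_{H^1(a,b)}^2\ge c(b-a)^3$. The cubes of the lengths sum to at least $(M+1)^{-2}$. ∎
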